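\documentclass[aps,pre,onecolumn,11pt,notitlepage]{revtex4-1}

\usepackage{amssymb,amsfonts,amsmath}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Limits of moment closure for the critical point of a stochastic neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Analytical accounts of self-organized criticality in neural networks often locate the critical point by moment closure. Here, we ask how accurate this can be made for the static network that underlies the model of Droste, Do and Gross. For large mean degree $k$, we obtain the exact threshold for infinite avalanches as a convergent series in $1/k$ that begins with their formula. We prove that its coefficients, viewed as functions of the ratio of the two recovery rates, have poles that are dense on the negative axis. This yields lower bounds on the worst-case error over any interval of that ratio as $k\to\infty$. Every linear closure on paths of $m$ nodes with bounded, rate-independent coefficients has an error of order exactly $k^{1-m}$. Every closure with $d$ variables whose Jacobian is linear in the rates, and not identically singular, has an error of at least $k^{-O(d\sqrt{\log d})}$. Moreover, the threshold obeys no algebraic differential equation in $k$. Finally, we show that when excitation and recovery from refractoriness are sufficiently fast, the critical degree equals one and the avalanche size exponent is $4/3$ instead of $3/2$.
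\end{abstract}

\maketitle

Networks of excitable elements respond to the widest range of inputs when they are poised at the onset of self-sustained activity \cite{Kinouchi}. The scale-free avalanches recorded in cortical tissue suggest that neural systems operate close to this point \cite{Beggs}, and local rewiring rules offer an explanation of how they get there \cite{BornholdtRohlf}.

To verify that a rule leads to the critical point, one needs to know where that point is. Droste, Do and Gross \cite{DDG} addressed this question for a directed random network in which neurons are excited at rate $p$ per firing input, stop firing at rate $i$, and leave the refractory state at rate $r$. From a pair approximation they found that activity sets in at the mean degree
\begin{equation}\label{eq:ddg}
 k=\frac{i}{p}+\frac{i+r/2}{i+r}\ ,
\end{equation}
and they showed within this approximation that slow homeostatic rewiring leads the network there. They placed the transition in the class of directed percolation and argued that the values of the rates do not matter qualitatively. Later work expressed Eq.~\eqref{eq:ddg} in terms of the leading eigenvalue of the network, and reported a numerical threshold slightly above the predicted one \cite{Sormunen}.

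Equation \eqref{eq:ddg} is much more accurate than mean-field theory. Since the network is locally a tree and signals never travel backwards, one may hope that a somewhat larger system of equations would give the threshold exactly. The present paper shows that this is impossible for broad classes of closures and bounds how close they can come. The obstruction is already faintly visible in Eq.~\eqref{eq:ddg}, which has a pole at $r=-i$. This turns out to be the first of a dense family of poles, of which a finite system of equations can reproduce only finitely many.

In Sec.~\ref{sec:background} we review what is known about the accuracy of closures, and in Sec.~\ref{sec:model} we define the model. In Sec.~\ref{sec:moments} we solve the moment equations without closing them, which in Sec.~\ref{sec:transition} gives the exact threshold for large mean degree. The poles are established in Sec.~\ref{sec:poles} and turned into lower bounds in Sec.~\ref{sec:bounds}. Finally, in Sec.~\ref{sec:strong} we exhibit a regime of fast excitation and short refractory periods in which the critical exponent changes.

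\section{Background on moment closure}\label{sec:background}

The equations for the densities of small subgraphs involve the densities of larger ones. A \emph{moment closure} cuts off this hierarchy by expressing the larger densities through the smaller. Rigorous information on the resulting error is scarce \cite{Kuehn}. If a node can be active only once, as in SIR epidemics, pair-level closures can be exact on trees \cite{Sharkey} and on certain configuration models \cite{KissKenahRempala}. For recurrent activity there are hierarchies of closures whose accuracy has been tested against simulations \cite{Keeling,MannDobson}, and there are conditions under which a closure preserves the transcritical bifurcation \cite{KuehnMoelter}. For the contact process on undirected trees, rigorous bounds give the leading behaviour of the threshold at large degree \cite{Pemantle}. We are not aware of a lower bound on the error in the threshold that holds for a whole class of closures of a model of this kind.

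Our starting idea comes from lattice enumeration. Guttmann and Enting \cite{GuttmannEnting} proposed to test the solvability of a model by expanding in one parameter and checking whether the coefficients acquire ever more poles in a second one. This test has been turned into proofs that certain generating functions obey no linear differential equation with polynomial coefficients \cite{BMR,Rechnitzer}. As in those proofs, the main difficulty below is to show that the expected poles do not cancel.

\section{Model and avalanches}\label{sec:model}

We consider the static network of Ref.~\cite{DDG}. It has $N$ nodes, and each directed link is present independently with probability $k/N$. A node is inactive, firing or refractory. It passes from firing to refractory at rate $i$, from refractory to inactive at rate $r$, and from inactive to firing at rate $p$ times its number of firing in-neighbours. We choose the unit of time such that $i=1$ and write
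\begin{equation}
 x=r/i,\qquad \kappa=kp/i,\qquad y=k-i/p\ .
\end{equation}
At fixed $k$, the variable $y$ increases with $p$. Mean-field theory puts the transition at $y=0$, whereas Eq.~\eqref{eq:ddg} puts it at $y=(1+x/2)/(1+x)$.

The dynamics can be driven by independent Poisson clocks. Each node has a \emph{stop clock} of rate $1$, which ends a spike, and a \emph{recovery clock} of rate $x$, which ends a refractory period. Each link has a clock of rate $p$. If this rings while the source is firing, a \emph{pulse} arrives at the target and excites it if it is inactive.

An avalanche starts from a single firing node in an inactive network, and its size $S$ is the total number of spikes. Whether $S\ge s$ is decided within distance $s$ of the first node. As $N\to\infty$, this neighbourhood converges in distribution to that of the root of a Galton--Watson tree with Poisson($k$) offspring and links pointing away from the root. We therefore work on this tree. The network is called \emph{subcritical} if $\E S<\infty$ and \emph{supercritical} if $\Prob(S=\infty)>0$.

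A node of the tree is influenced only by its ancestors. Along any ray from the root, the dynamics is thus that of the chain $0\to1\to2\to\cdots$, started with site $0$ firing. Let $T_n$ be the mean number of spikes at site $n$, which is also the mean time this site spends firing. Site $n+1$ receives $pT_n$ pulses on average, so $T_n\le p^n$. The mean avalanche size is
\begin{equation}\label{eq:chi}
 \chi(k)=\E S=\sum_{n\ge0}T_nk^n .
\end{equation}

\section{Exact moment equations}\label{sec:moments}

Let us now write down the full hierarchy. We denote by $F$ the indicator that a node is firing, by $B$ the indicator that it is firing or refractory, and by $*$ the constant $1$. The generator $\mathcal L$ of the chain acts as
\begin{subequations}\label{eq:gen}
\begin{align}
 \mathcal LF_n&=-F_n+pF_{n-1}(1-B_n),\\
 \mathcal LB_n&=-xB_n+xF_n+pF_{n-1}(1-B_n),
\end{align}
\end{subequations}
where sites with negative index count as inactive.

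A \emph{word} $w$ is a string over $\{F,B,*\}$ that begins with $F$ and does not end with $*$. We write $|w|$ for its length, $\nu(w)$ for the number of letters other than $*$, and $\beta(w)$ for the number of letters $B$. Its decay rate $\lambda(w)$ is the number of letters $F$ plus $x\beta(w)$. By $[w]$ we denote the mean number of directed paths in the tree that match $w$ at a given time. Equivalently, we place $w$ on the chain with its last letter at site $n$, average the product of its letters, multiply by $k^n$, and sum over $n$. The sum converges because site $n$ is reached by time $t$ with probability at most $(pt)^n/n!$.

For a position $j$ that does not carry $*$, we need the following operations:
\begin{itemize}
\item $w^{j\to F}$ is obtained by replacing the letter at $j$ by $F$.
\item $w^{j,u}$, for $u\in\{*,B\}$, is obtained by replacing the letter at $j$ by $u$ and its left neighbour by $F$. For $j=1$, an $F$ is prepended.
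\item $w^-$ is $w^{|w|,*}$ with the final $*$ removed.
\end{itemize}
Every transition changes one site, so $\mathcal L$ obeys the product rule on words. Using $F\cdot F=F\cdot B=F\cdot *=F$ at a single site, Eqs.~\eqref{eq:gen} give
\begin{equation}\label{eq:hier}
 \frac{d}{dt}[w]=-\lambda(w)[w]+\kappa[w^-]+x\sum_{j:\,w_j=B}[w^{j\to F}]
 +p\sum_{j<|w|}[w^{j,*}]-p\sum_{j}[w^{j,B}],
\end{equation}
where $j$ runs over the positions not carrying $*$. The coefficient of $[w^-]$ is $\kappa=kp$ because the end of the word has moved up by one generation.

These equations can be solved when $p$ is small. Set $p_0=\min(1,x)/48$, and let $\kappa$ and $p$ be complex numbers with $|\kappa|\le2$ and $|p|\le p_0$. We look for a function $h$ on words with $h(F)=1$ and
\begin{equation}\label{eq:h}
 \lambda(w)h(w)=\kappa h(w^-)+x\sum_{j:\,w_j=B}h(w^{j\to F})
 +p\sum_{j<|w|}h(w^{j,*})-p\sum_{j}h(w^{j,B})
\end{equation}
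for all $|w|\ge2$. Consider the weight $V(w)=4^{|w|-1}2^{\beta(w)}$. The four operations on the right-hand side multiply $V$ by at most $1/4$, $1/2$, $4$ and $8$, respectively. Since every word contains an $F$,
\begin{equation}
 \frac{|\kappa|}{4}+\frac{x\beta(w)}{2}\le\frac{\lambda(w)}{2},
 \qquad 12|p|\,\nu(w)\le\frac{\lambda(w)}{4}\ .
\end{equation}
After division by $\lambda(w)$, Eq.~\eqref{eq:h} is therefore the fixed-point equation of a contraction with factor $3/4$ in the norm $\sup|h|/V$. It has a unique solution of finite norm. This solution satisfies $|h|\le V$, and each $h(w)$ is a uniform limit of polynomials in $(\kappa,p)$. In particular,
\begin{equation}
 H(\kappa,p):=h(FB)
\end{equation}
is continuous, holomorphic in the interior of the domain, and bounded by $8$.

Now take real $0<p\le p_0$ and $0<k\le1$, so that $\chi<\infty$. The time integral of $[F]$ is $\chi$. That of any other $[w]$ is at most $\chi$, as is seen by retaining only the first letter. Initially $[F]=1$, and all longer words vanish. Integrating Eq.~\eqref{eq:hier} over time thus shows that $\chi^{-1}\int_0^\infty[w]\,dt$ is a bounded solution of Eq.~\eqref{eq:h}, and hence equals $h(w)$. The remaining equation, for $w=F$, reads $\chi=1+\kappa\chi-pH\chi$. We conclude that
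\begin{equation}\label{eq:Delta}
 \chi(k)=\frac1{\Delta(kp,p)},\qquad \Delta(\kappa,p)=1-\kappa+pH(\kappa,p).
\end{equation}

\section{Location of the phase transition}\label{sec:transition}

Equation \eqref{eq:Delta} determines the threshold whenever the mean degree is large. This corresponds to small $p/i$, which Ref.~\cite{DDG} regards as the physiological case.

\begin{theorem}\label{thm:threshold}
There are rational functions $c_0,c_1,\dots$ such that, for $x>0$ and $k>100\max(1,1/x)$, the series
\begin{equation}\label{eq:series}
 y_{\rm c}(k,x)=\sum_{n\ge0}c_n(x)\,k^{-n}
\end{equation}
converges, and the network is subcritical for $y<y_{\rm c}$ and supercritical for $y>y_{\rm c}$. The coefficients obey $|c_n(x)|\le8\,(100\max(1,1/x))^n$, and the first two are
\begin{equation}\label{eq:c01}
 c_0=\frac{1+x/2}{1+x},\qquad
 c_1=\frac{x\,(12+11x+7x^2+2x^3)}{24\,(1+x)^2(2+x)(1+2x)}\ .
\end{equation}
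\end{theorem}

To prove this, first fix $0<p\le p_0$. Because $|pH|\le1/6$, Rouch\'e's theorem shows that $\Delta(\cdot,p)$ has exactly one zero $\kappa_0$ in $|\kappa|<2$. This zero is simple, real and positive, and $\Delta$ changes sign from positive to negative there. By Eq.~\eqref{eq:Delta}, the series \eqref{eq:chi} has radius of convergence $\kappa_0/p$. For $kp\le2$, the network is hence subcritical if $\Delta(kp,p)>0$. If $\Delta(kp,p)<0$, then $k$ exceeds the radius of convergence, and Appendix~\ref{app:survival} shows that the network is supercritical.

Next, put $z=1/k$, so that $\kappa=1/(1-zy)$ and $p=z/(1-zy)$. Then $\Delta=p\,(H-y)$, and the transition is given by
\begin{equation}\label{eq:fix}
 y=H\!\left(\frac1{1-zy},\frac z{1-zy}\right).
\end{equation}
For complex $|z|\le\min(1,x)/100$ and $|y|\le9$, the right-hand side is holomorphic and bounded by $8$. By Rouch\'e's theorem there is exactly one solution $y_{\rm c}$ in this disc. It is holomorphic in $z$, real for real $z$, and bounded by $8$. Cauchy's estimate gives Eq.~\eqref{eq:series} with the stated bound.

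For real $p\le2/k$ we have $p\le p_0$, and $H-y$ has the sign of $y_{\rm c}-y$. It remains to consider $p>2/k$, where $y>k/2>y_{\rm c}$. The first spike of a node sends at least one pulse to a given child with probability $p/(1+p)$. First spikes alone thus generate a branching process of mean $kp/(1+p)>1$, so the network is supercritical. The rationality of the $c_n$ is shown at the start of Sec.~\ref{sec:poles}, and Eq.~\eqref{eq:c01} is derived in Appendix~\ref{app:coefficients}. \done

Note that $c_0$ reproduces Eq.~\eqref{eq:ddg}, and that $0<c_1<1/24$ for all $x>0$. At large degree, the pair approximation thus underestimates the critical connectivity, though by very little. The deviation observed in Ref.~\cite{Sormunen} has the same sign, but was measured outside the range of the theorem.

\section{Poles of the expansion}\label{sec:poles}

Let us expand $h(w)=\sum_nh_n(w)p^n$. Equation \eqref{eq:h} determines $h_n(w)$ by recursion on $n$, then on $|w|$, and then on $\beta(w)$. The terms without a factor $p$ do not increase $\nu$, and those with a factor $p$ increase it by at most one. By induction we obtain the following property:
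\begin{quote}
(D) $h_n(w)$ is a polynomial in $\kappa$ and a rational function of $x$, whose denominator is a product of factors $a+bx$ with integers $a\ge1$, $b\ge0$ and $a+b\le n+\nu(w)$.
\end{quote}
Comparing powers of $z$ in Eq.~\eqref{eq:fix} gives
\begin{equation}\label{eq:cn}
 c_n=h_n(FB)\big|_{\kappa=1}+\dots,
\end{equation}
where the omitted terms are polynomial in $c_0,\dots,c_{n-1}$ and in the values and $\kappa$-derivatives of $h_0(FB),\dots,h_{n-1}(FB)$ at $\kappa=1$. So $c_n$ is rational, and its poles lie among the points $-a/b$ with $a+b\le n+2$. We now show that many of these points really are poles.

\begin{theorem}\label{thm:poles}
Let $b$ be a prime and let $a\ge1$ be an integer not divisible by $b$. Then $c_{a+b-2}$ has a simple pole at $x=-a/b$, while all earlier coefficients are regular there. In particular, the poles of the $c_n$ are dense on the negative real axis.
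\end{theorem}

Put $L=a+b$ and $x_0=-a/b$, and set $\kappa=1$. As $a$ and $b$ are coprime, no factor $a'+b'x$ with $a'\ge1$ and $a'+b'<L$ vanishes at $x_0$. This proves the claim about the earlier coefficients. Let $\equiv$ denote equality up to rational functions that are regular at $x_0$. Then Eq.~\eqref{eq:cn} gives $c_{L-2}\equiv h_{L-2}(FB)$.

To compute this quantity, we introduce the letter $G=xF+(1-x)B$ and extend $h$ multilinearly. The single-site decay $F\mapsto-F$, $B\mapsto xF-xB$ maps $G$ to $-xG$. The two coefficients of $G$ add up to one, so the operations that overwrite a letter treat $G$ just as they treat $F$ and $B$. For words over $\{F,G,*\}$, Eq.~\eqref{eq:h} therefore becomes
\begin{equation}\label{eq:hG}
 \lambda(w)h(w)=\kappa h(w^-)+p\sum_{j<|w|}h(w^{j,*})-p\sum_{j}h(w^{j,B}),
 \qquad B=\frac{G-xF}{1-x},
\end{equation}
where each $F$ contributes $1$ and each $G$ contributes $x$ to $\lambda(w)$.

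Consider a word $w=Fu_t\cdots u_1$ with $u_j\in\{F,G\}$, and let $\lambda_j$ be the total contribution of $u_1,\dots,u_j$ to $\lambda(w)$. Suppose that $n\ge1$ and $n+t+1=L$. The word $w^-$ has smaller $\nu$ than $w$, and the only word in Eq.~\eqref{eq:hG} with larger $\nu$ is $w^{1,B}$. By (D), all other terms are regular at $x_0$, so that
\begin{equation}\label{eq:grow}
 h_n(Fu_t\cdots u_1)\equiv-\frac{h_{n-1}(FBu_t\cdots u_1)}{1+\lambda_t}\ .
\end{equation}
For $n=0$ only the term $h(w^-)$ is present, and iterating it gives
\begin{equation}\label{eq:shrink}
 h_0(Fu_{L-1}\cdots u_1)=\frac1{1+\lambda_{L-1}}\prod_{j=2}^{L-1}\frac1{2+\lambda_{L-1}-\lambda_j}\ .
\end{equation}
We start from $FB$, apply Eq.~\eqref{eq:grow} $L-2$ times, expanding each $B$ in $F$ and $G$, and finish with Eq.~\eqref{eq:shrink}. The only denominator that can vanish at $x_0$ is $1+\lambda_{L-1}$. It does so precisely when $u_1,\dots,u_{L-1}$ consists of $a-1$ letters $F$ and $b$ letters $G$. Hence
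\begin{equation}\label{eq:res}
 \lim_{x\to x_0}(a+bx)\,c_{L-2}(x)=\frac{(-1)^L(-x_0)^{a-1}}{(1-x_0)^{L-1}}\sum_uW(u),
\end{equation}
where the sum runs over all such sequences and
\begin{equation}
 W(u)=\prod_{j=1}^{L-2}\frac1{1+\lambda_j}\ \prod_{j=2}^{L-1}\frac1{1-\lambda_j}\ \bigg|_{x=x_0}.
\end{equation}
As a check, $a=1$ and $b=2$ give the value $-4/9$, in agreement with Eq.~\eqref{eq:c01}.

The rational numbers $W(u)$ can have either sign, so we exclude cancellation by an arithmetic argument. Let $v(\cdot)$ be the exponent of the prime $b$ in a rational number. A sum cannot vanish if one of its terms has strictly smaller $v$ than all the others.

Suppose that the sequence $u_1,\dots,u_{L-1}$ has $f$ letters $F$ before its first $G$, $f'$ after its last $G$, and $e=a-1-f-f'$ in between. Call $j$ \emph{interior} if $u_1,\dots,u_j$ contains some but not all of the letters $G$. There are $b-1+e$ interior indices, none larger than $L-2$. At each of them $\lambda_j$ has denominator exactly $b$, so that $v(1/(1\pm\lambda_j))=1$. Every interior index contributes two factors to $W$, except for $j=1$, which contributes one and is interior exactly when $f=0$. At the other indices, $\lambda_j$ takes the values $1,\dots,f$ and $-(f'+1),\dots,-1$. Multiplying out their factors, we find
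\begin{equation}
 v(W)=\begin{cases}
 2b-3+2e-v\big(f'!\,(f'+2)!\big), & f=0,\\[2pt]
 2b-2+2e-v\big((f+1)!\,f'!\big)-v\big((f-1)!\,(f'+2)!\big), & f\ge1.
 \end{cases}
\end{equation}
Exactly one sequence has $f=e=0$. For it, $v(W)$ equals
\begin{equation}
 v_0=2b-3-v\big((a-1)!\,(a+1)!\big)\le2b-3-2v(a!),
\end{equation}
where we used that $b$ does not divide $a$. If $f=0$ and $e\ge1$, then $f'<a-1$, and so $v(W)\ge v_0+2$. If $f\ge1$, then both $(f+1)!\,f'!$ and $(f-1)!\,(f'+2)!$ divide $a!$, because $f+f'+1\le a$. In this case $v(W)\ge2b-2-2v(a!)>v_0$. The minimum is thus attained only once, and the limit \eqref{eq:res} is not zero. \done

\section{Lower bounds for low-dimensional approximations}\label{sec:bounds}

We are now in a position to bound the accuracy of closures. Throughout this section, $X\subset(0,\infty)$ is an arbitrary compact interval of positive length. We measure the largest error in $y$ over $x\in X$, since at a single value of $x$ a closure may be right by accident or by fitting.

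Let us begin with the direct generalization of the pair approximation. A \emph{linear closure of order $m$} retains Eq.~\eqref{eq:hier} for $|w|\le m$ and substitutes
\begin{equation}
 [w]\approx\sum_{|w'|\le m}\alpha_{ww'}[w']\qquad\text{for }|w|=m+1 .
\end{equation}
The real coefficients $\alpha$ may depend on $k$ in any way, but not on the rates. We require them to stay bounded, as the exact ratios $h(w)$ do. The predicted threshold $\hat y$ belongs to the smallest $p$ at which the closed system has a zero eigenvalue. For $\alpha=0$, order $1$ gives mean-field theory and order $2$ gives exactly Eq.~\eqref{eq:ddg} (see Appendix~\ref{app:coefficients}). Each further node gains precisely one power of $k$, whatever the coefficients.

\begin{theorem}\label{thm:order}
For every $m\ge2$ and $A>0$ there are constants $c,C,k_0>0$ such that, for all $k\ge k_0$, every linear closure of order $m$ with $|\alpha_{ww'}|\le A$ satisfies
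\begin{equation}
 c\,k^{1-m}\le\max_{x\in X}\big|\hat y(k,x)-y_{\rm c}(k,x)\big|\le C\,k^{1-m}.
\end{equation}
\end{theorem}

To see this, treat $\alpha$ as a free parameter. The closed version of Eq.~\eqref{eq:h} is a finite linear system for numbers $\hat h(w)$ with $2\le|w|\le m$, in which $\alpha$ always comes with a factor $p$. At $p=0$ it is triangular, with diagonal entries $\lambda(w)$. For $\kappa\le2$ and large $k$ it thus has a unique, bounded solution, and a zero eigenvalue occurs exactly when $y=\hat h(FB)$. By the implicit function theorem, this equation has a unique bounded solution
\begin{equation}
 \hat y=\sum_{n\le m-1}\hat c_n(x,\alpha)\,k^{-n}+O(k^{-m}),
\end{equation}
uniformly in $x\in X$ and $|\alpha_{ww'}|\le A$. The $\hat c_n$ are polynomial in $\alpha$ and rational in $x$, and their denominators contain only factors $a+bx$ with $a+b\le m$.

The recursion of Sec.~\ref{sec:poles} shows that $\hat h_n(w)=h_n(w)$ whenever $n+|w|\le m$. Hence $\hat c_n=c_n$ for $n\le m-2$, which gives the upper bound. For the lower bound, let $b$ be a prime factor of $m$ and put $a=m+1-b$. By Theorem~\ref{thm:poles}, $c_{m-1}$ has a pole at $-a/b$, whereas $\hat c_{m-1}$ has none. Therefore $\max_X|\hat c_{m-1}-c_{m-1}|$ is positive for every $\alpha$. Being continuous in $\alpha$, it is bounded below on the compact set $|\alpha_{ww'}|\le A$. \done

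Other closures use stars, degree classes or fitted parameters instead of paths. To cover them, consider any system of $d$ differential equations whose Jacobian at the inactive state has the form
\begin{equation}\label{eq:jac}
 \mathbf J=p\,\mathbf J_1(k)+i\,\mathbf J_2(k)+r\,\mathbf J_3(k),
\end{equation}
with arbitrary dependence on $k$. This form arises whenever the closure relations are differentiable at the inactive state and do not contain the rates, as in Ref.~\cite{DDG}. We assume that $\det\mathbf J$ does not vanish for all rates, so conserved quantities must have been eliminated. A transcritical bifurcation requires $\det\mathbf J=0$. Since $i/p=k-y$ and $r/p=x(k-y)$, this is a polynomial equation $P(x,y)=0$ of degree at most $d$ in each variable. More generally, the next theorem applies to any prediction that satisfies such an equation.

Let $M(n)$ be the number of pairs $(a,b)$ in Theorem~\ref{thm:poles} with $a+b\le n+2$. The prime number theorem gives $M(n)\sim n^2/(2\ln n)$. The smallest $n$ with $M(n)\ge2d^2$ is therefore
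\begin{equation}
 n(d)=(2+o(1))\,d\sqrt{\ln d}\ .
\end{equation}

\begin{theorem}\label{thm:dimension}
For every $d\ge1$ there are $c,k_0>0$ with the following property. For every $k\ge k_0$ and every non-zero polynomial $P(x,y)$ of degree at most $d$ in each variable, there is an $x\in X$ at which all solutions $\hat y$ of $P(x,\hat y)=0$ satisfy
\begin{equation}
 |\hat y-y_{\rm c}(k,x)|\ge c\,k^{-n(d)} .
\end{equation}
\end{theorem}

The idea of the proof is that a curve of low degree has too few singular points to imitate all the poles. Write $n=n(d)$ and suppose that the claim fails. Then there are $k_l\to\infty$ and polynomials $P_l$ such that, for every $x\in X$, $P_l(x,\cdot)$ has a zero within $k_l^{-n}/l$ of $y_{\rm c}(k_l,x)$. Each $P_l$ must depend on $y$, and we may take it to be square-free. The resultant of $P_l$ and $\partial_yP_l$ with respect to $y$ is then a non-zero polynomial in $x$ of degree at most $d(2d-1)<2d^2$. Passing to a subsequence, we may assume that its zeros converge on the Riemann sphere.

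Because $M(n)\ge2d^2$, one of the poles $x_0$ of Theorem~\ref{thm:poles}, belonging to some $c_j$ with $j\le n$, is not among the limits. Choose an open disc $U$ around $x_0$ that contains no zero of the resultants for large $l$, no pole of $c_0,\dots,c_{j-1}$, and no other pole of $c_j$. Over $U$, the roots of $P_l(x,\cdot)$ are finite and distinct, and hence are holomorphic functions of $x$.

We now magnify the curve at the scale $k_l^{-j}$. Let $q(x)$ be the least common denominator of $c_0,\dots,c_{j-1}$, and define
\begin{equation}
 Q_l(x,\eta)=\gamma_l\,q(x)^d\,P_l\Big(x,\ \sum_{t<j}c_t(x)k_l^{-t}+k_l^{-j}\eta\Big),
\end{equation}
where $\gamma_l$ normalizes the largest coefficient to modulus one. These polynomials have bounded degree, so a subsequence converges to some $Q\ne0$. For each $x\in X$, the polynomial $Q_l(x,\cdot)$ has a zero that tends to $c_j(x)$. Thus $Q(x,c_j(x))=0$ on $X$, and therefore identically.

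Take a circle $\Gamma\subset U$ centred at $x_0$, of radius $\rho$, that avoids the finitely many $x$ at which the square-free part of $Q$ has a multiple root or a vanishing leading coefficient. For every sufficiently small $\delta>0$, the polynomial $Q$ has no zero on the compact set
\begin{equation}
 \{(x,\eta):\ x\in\Gamma,\ |\eta-c_j(x)|=\delta\},
\end{equation}
and neither has $Q_l$ for large $l$. By Rouch\'e's theorem, some root $\eta_l(x)$ of $Q_l$ lies within $\delta$ of $c_j(x)$ at one point of $\Gamma$. By continuity it does so on all of $\Gamma$. But $\eta_l$ is holomorphic in $U$, so its integral around $\Gamma$ vanishes. The residue of $c_j$ at $x_0$ is hence at most $\rho\delta$ in modulus. Letting $\delta\to0$ contradicts Theorem~\ref{thm:poles}. \done

One might still hope for a formula in terms of elementary functions, or of solutions of classical differential equations. The poles exclude this as well.

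\begin{theorem}\label{thm:ade}
There is no non-zero polynomial relation between $x$, $k$, $y_{\rm c}$ and finitely many $k$-derivatives of $y_{\rm c}$ that holds throughout the domain of Theorem~\ref{thm:threshold}.
\end{theorem}

We use a recursion that goes back to Hurwitz \cite{Hurwitz}. With $\theta=z\,\partial_z$, a relation would give a polynomial $\Phi\ne0$ such that $\Phi(x,z,y_{\rm c},\theta y_{\rm c},\dots,\theta^sy_{\rm c})=0$ in $\mathbb C(x)[[z]]$. Choose $\Phi$ of minimal total degree in its last $s+1$ arguments. Its partial derivatives with respect to these arguments then do not all vanish at $y_{\rm c}$. Let $z^\mu$ be the lowest power that occurs in any of them, and let $q_0(x),\dots,q_s(x)$ be the corresponding coefficients.

For $n>\mu$, evaluate $\Phi$ on the truncated series $\sum_{t<n}c_tz^t$ by Taylor expansion about $y_{\rm c}$. The terms of second and higher order are $O(z^{2n})$. The coefficient of $z^{n+\mu}$ therefore shows that
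\begin{equation}
 c_n\sum_{t=0}^s q_t(x)\,n^t\in\mathbb C[x,c_0,\dots,c_{n-1}].
\end{equation}
Pick an interval of the negative axis on which all $q_t$ are bounded and the last non-zero one is bounded away from zero. On this interval the sum does not vanish for any $n$ beyond some $n_0>\mu$. Shrink the interval so that it avoids the poles of $c_0,\dots,c_{n_0}$. By induction, no $c_n$ has a pole in it, which contradicts Theorem~\ref{thm:poles}. \done

\section{Strong coupling}\label{sec:strong}

So far we have considered large degrees, where the errors are unavoidable but small. Let us finally show that for other rates the picture of Ref.~\cite{DDG} changes qualitatively. Recall that mean-field directed percolation has avalanche size exponent $3/2$, meaning that $\Prob(S>s)$ decays as $s^{-1/2}$ at criticality \cite{Zapperi}.

\begin{theorem}\label{thm:strong}
There is a constant $K$ such that the following holds whenever $p,r\ge Ki$. The network is subcritical for $k<1$ and supercritical for $k>1$. At $k=1$ there are $c,C>0$ such that
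\begin{equation}
 c\,s^{-1/3}\le\Prob(S>s)\le C\,s^{-1/3}\qquad\text{for all }s\ge1 .
\end{equation}
\end{theorem}

In the proof, the values of $c$ and $C$ may change from line to line. We first bound the activity on the chain from above. Let $\sigma_{-1}=0$, and let $\sigma_j$ be the first ring of the stop clock of site $j$ after $\sigma_{j-1}$. By induction, site $j$ never fires after $\sigma_j$. Its number of spikes is thus at most one plus a Poisson variable with random mean $\sigma_{j-1}$, which is a sum of $j$ independent unit exponentials. So the number of spikes has mean $T_j\le j+1$ and second moment at most $2(j+1)^2$. In particular, the network is subcritical for $k<1$.

For a lower bound we use a standard comparison with oriented percolation. Divide time into intervals of length $\tau$. Call $(j,t)$ \emph{good} if, during $(t\tau,(t+1)\tau]$, the stop clocks of $j$ and $j+1$ are silent, the recovery clock of $j+1$ rings in the first half, and the link $j\to j+1$ rings in the second half. If $j$ is firing at time $t\tau$ and $(j,t)$ is good, then both $j$ and $j+1$ are firing at time $(t+1)\tau$. These events are $1$-dependent and have probability
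\begin{equation}
 e^{-2\tau}\big(1-e^{-x\tau/2}\big)\big(1-e^{-p\tau/2}\big),
\end{equation}
which approaches one if we choose first $\tau$ small and then $K$ large.

We need two known facts. First, a $1$-dependent field with marginals sufficiently close to one dominates an independent field of any prescribed density below one \cite{LSS}. Second, in supercritical oriented bond percolation in $1+1$ dimensions, the number of sites reached from the origin at step $t$, divided by $t$, converges almost surely to a positive constant on the event of survival \cite{Durrett}. A bond configuration is dominated by the site configuration in which a site is open if either outgoing bond is. Together these facts show that activity on the chain survives with positive probability, and that on average at least $ct$ of the sites $0,\dots,t$ are firing at time $t\tau$. Each of them keeps firing for a further time $\tau$ with probability $e^{-\tau}$. Hence
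\begin{equation}\label{eq:Tsum}
 \sum_{j\le n}T_j\ge c\,n^2 .
\end{equation}
For $k>1$ the tree contains an infinite ray with positive probability, so the network is supercritical.

Now let $k=1$. The generation sizes $Z_j$ of the tree satisfy $\E Z_j=1$, $\E Z_j^2=j+1$ and $\Prob(Z_j>0)\le C/j$ \cite{AthreyaNey}. Let $Y_n$ count the spikes in generations $0,\dots,n$. The moment bounds on the chain, Eq.~\eqref{eq:Tsum} and Minkowski's inequality give
\begin{equation}
 c\,n^2\le\E Y_n\le C\,n^2,\qquad \E Y_n^2\le C\,n^5 .
\end{equation}
Therefore
\begin{equation}
 \Prob(S>s)\le\Prob(Z_{n}>0)+\frac{\E Y_n}{s}\le\frac Cn+\frac{Cn^2}{s},
\end{equation}
and $n=\lceil s^{1/3}\rceil$ yields the upper bound. This bound in turn implies
\begin{equation}
 \E[Y_n;\,Y_n\le\varepsilon n^3]\le\int_0^{\varepsilon n^3}\Prob(S>s)\,ds\le C\varepsilon^{2/3}n^2 ,
\end{equation}
which is less than $\E Y_n/2$ for a sufficiently small fixed $\varepsilon$. By the Cauchy--Schwarz inequality,
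\begin{equation}
 \Prob(S>\varepsilon n^3)\ge\Prob(Y_n>\varepsilon n^3)\ge\frac{(\E Y_n)^2}{4\,\E Y_n^2}\ge\frac cn\ ,
\end{equation}
which is the lower bound. \done

The size exponent is thus $4/3$. It reflects the fact that an avalanche of depth $n$ involves about $n^2$ neurons, each of which fires about $n$ times. For $p,r\ge4i$, by contrast, Eq.~\eqref{eq:ddg} predicts persistent activity at mean degrees below one, where the network has no giant component.

\section{Discussion}

We have determined how far the formula of Droste, Do and Gross for the critical connectivity can be improved by enlarging the system of moment equations. At large mean degree their formula is correct up to an error of order $1/k$. Linear closures on longer paths, with bounded and rate-independent coefficients, gain exactly one power of $k$ per node. No finite system with a Jacobian of the form \eqref{eq:jac} that is not identically singular can remove the error, even if its coefficients are fitted anew for each $k$.

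The reason has a simple interpretation. A correlation involving $a$ firing and $b$ refractory neurons relaxes at the rate $ai+br$. Theorem~\ref{thm:poles} shows that infinitely many of these rates leave a trace in the threshold, whereas a finite system of equations has only finitely many relaxation rates to offer.

Our results concern the static random network, whose critical point is the reference for self-organization in Ref.~\cite{DDG}. They do not describe the degree correlations that rewiring builds up \cite{Sormunen}, nor the intermediate couplings between Theorems~\ref{thm:threshold} and \ref{thm:strong}, where the simulations of Ref.~\cite{DDG} were performed. We also do not claim that the exponent $n(d)$ in Theorem~\ref{thm:dimension} is optimal. It would be interesting to know whether every negative rational number is a pole of some $c_n$, and whether the argument extends to recurrent epidemics on undirected networks.

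\appendix

\section{Survival above the threshold}\label{app:survival}

Let $p\le p_0$ and $kp\le2$, and suppose that $k$ exceeds the radius of convergence of the series \eqref{eq:chi}. We show that the network is supercritical by finding a branching process inside the avalanche.

Let $A_n$ be the total number of pulses that arrive at site $n$ of the chain, with $A_0=1$, and put $\pi_n=\Prob(A_n=1)$. The variable $A_n$ depends only on clocks upstream of site $n$. If $A_n=1$, then site $n$ fires exactly once, and the process from $n$ onwards is a time-shifted copy of the original one. Decomposing according to the last index $j\le n$ with $A_j=1$ gives
\begin{equation}\label{eq:renewal}
 \E A_n=\sum_{j=0}^n\pi_j\,g_{n-j},\qquad
 g_n=\E[A_n;\,A_1,\dots,A_n\ge2],\quad g_0=1 .
\end{equation}

Each spike emits a geometric number of pulses along the chain, with mean $p$ and second factorial moment $2p^2$. Site $n$ has at most $A_n$ spikes. Conditionally on everything upstream, the mean of $A_{n+1}(A_{n+1}-1)$ is therefore at most $p^2A_n(A_n+1)$. This equals $2p^2$ for $A_n=1$ and is at most $3p^2A_n(A_n-1)$ for $A_n\ge2$. As $A_n\le A_n(A_n-1)$ whenever $A_n\ge2$, we obtain $g_n\le(3p^2)^n$. Since $3p^2k\le1/8$, the series $\sum g_nk^n$ converges.

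Take $k'<k$ that still exceeds the radius of convergence. Because $\E A_{n+1}=pT_n$, Eq.~\eqref{eq:renewal} forces $\sum\pi_n(k')^n=\infty$. Hence $\pi_nk^n>1$ for some $n\ge1$. Now mark the root, and recursively mark every node that lies $n$ generations below a marked node and receives exactly one pulse. The marked nodes form a Galton--Watson process with mean offspring $\pi_nk^n>1$. It is infinite with positive probability, and every marked node fires.

\section{The first two coefficients}\label{app:coefficients}

At the threshold, $\kappa-pH=1$. For $u\in\{F,G\}$ put $\omega=\lambda(Fu)$, which equals $2$ or $1+x$, respectively. Equation \eqref{eq:hG} then reads
\begin{equation}\label{eq:pair}
 \omega\,h(Fu)=1+p\,\big(h(F{*}u)-h(FBu)\big).
\end{equation}
If the words of length three are dropped, we find
\begin{equation}
 y=h(FB)=\frac1{1-x}\left(\frac1{1+x}-\frac x2\right)=\frac{1+x/2}{1+x}\ ,
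\end{equation}
which is both $c_0$ and the prediction \eqref{eq:ddg}.

For the next order it suffices to evaluate the words of length three at $p=0$ and $\kappa=1$. All of them have $w^-=FF$, and $h(FF)=1/2$. Hence
\begin{equation}
 h(F{*}u)-h(FBu)=\frac1{2\omega}-\frac1{2(1-x)}\left(\frac1{\omega+x}-\frac x{\omega+1}\right)
 =\frac{x}{2\omega(\omega+1)(\omega+x)}\ .
\end{equation}
Inserting this into Eq.~\eqref{eq:pair} and using $p=1/k+O(k^{-2})$ gives
\begin{equation}
 c_1=\frac1{1-x}\left(\frac{x}{2(1+x)^2(2+x)(1+2x)}-\frac{x^2}{24(2+x)}\right),
\end{equation}
which simplifies to the expression in Eq.~\eqref{eq:c01}. The case $x=1$ follows by continuity.

\end{document}
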